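# The Peak Rate of Low Probability of Detection Communication with a Public Code Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low probability of detection (or covert) communication, a message must be decoded with error probability at most $\epsilon$ while an adversary's observation stays within variational distance $\delta$ of silence. Letzepis' achievability bound for a secret code book gives a rate that peaks at a finite block length, with a message size independent of $\delta$. This paper determines the true peak rate and the minimum block length, up to a factor $1+o(1)$, when the code book is public. Here $\delta,\epsilon\to0$, the ratio $\log\epsilon/\log\delta$ has a finite limit, and the key has $(b+o(1))\log(1/\delta)$ nats with $b<2$. The results cover deterministic encoders on Gaussian channels and on discrete memoryless channels under the usual square-root law assumptions, provided some input is more distinguishable from silence at the receiver than at the adversary. The peak rate has order $\delta^2/\log(1/\delta)$ and is attained by messages of order $\log(1/\delta)$ bits.

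## I. Introduction

A sender who must communicate with *low probability of detection* (LPD) can convey only $O(\sqrt n)$ bits in $n$ channel uses. Because of this *square-root law* (SRL), long codes have vanishing rate. The fastest LPD code therefore has a finite block length, which an analysis in the limit $n\to\infty$ does not identify.

In [1], Bash *et al.* established the SRL for additive white Gaussian noise (AWGN) channels. Che *et al.* [2] showed that on binary symmetric channels (BSCs) the code book may be public if the adversary's channel is the noisier one. Wang *et al.* [3] and Bloch [4] found the optimal constants for discrete memoryless channels, and [4] also found the key length they require. Second-order terms were obtained in [5], [6], and bounds on the error exponent in [7]. The sharp results in these works concern messages much longer than $\log n$.

In [8], Letzepis derived a finite block length bound from Gallager's coding theorem [9] and maximised the resulting rate over $n$. With decoding error $\epsilon$ and variational distance $\delta$, the maximum has order $\delta^2/\log(1/\epsilon)$. On the AWGN channel it occurs at a message of $\log_2(1/\epsilon)$ bits, however small $\delta$ may be. The adversary in [8] does not know the code book. An adversary who knew such a small code book could search for each code word. This paper asks where the peak lies, and how high it is, when the code book is public and the key is short or absent.

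The answer depends on how well a small code book can imitate noise. For random codes this is governed by Gallager's function at negative arguments, as shown by Hayashi [11] and by Yagli and Cuff [12]. Their exponent is not a converse for all codes, since He *et al.* [13] constructed codes that exceed it. The main step here is to show that its sparse analogue is a converse for LPD codes. On the receiver's side, the closest earlier result is Gallager's reliability function per unit energy for binary inputs [10].

The paper is organised as follows. Section II gives the model. Section III shows that the code words of an LPD code rarely overlap, and uses this to construct a detector that works against an arbitrary code book. Section IV proves a non-asymptotic converse, in which a key of $2\log(1/\delta)$ nats emerges as a threshold. Below that threshold, for deterministic encoders and in the limit (2), it determines the least block length for every message size of order $\log(1/\delta)$, and hence the peak rate. Section V treats the BSC and the AWGN channel. In the latter case and the same limit, the message size found in [8] is optimal only if the adversary is more than 6 dB noisier than the receiver.

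## II. Preliminaries

A transmitter (Tx) is connected to a receiver (Rx) and a detector (Dx) by memoryless channels. Except in Section V-B, the alphabets are finite. Input $x\in\mathcal X$ produces an output $Y\sim P_x$ at the Rx and $Z\sim Q_x$ at the Dx. The innocent symbol is $0$. The following assumptions are standard for the SRL [3], [4]:

* **(A1)** $P_x\ll P_0$ and $Q_x\ll Q_0$ for all $x$.
* **(A2)** $Q_0$ is not a mixture of the $Q_x$ with $x\ne0$.

By (A2) and separation, there are $\mu\in(0,1]$ and a function $h$ with $|h|\le1$ whose mean is zero under $Q_0$ and at least $\mu$ under every other $Q_x$.

Write $P_{\mathbf x}$ and $Q_{\mathbf x}$ for the output laws of a word $\mathbf x$, and put $\Lambda_{\mathbf x}=P_{\mathbf x}/P_{\mathbf 0}$. The *support* of a word is its set of non-innocent positions, and its *weight* is the size of that set. Its *composition* $\nu=(\nu_x)_{x\neq0}$ counts each non-innocent symbol.

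A code has $M\ge2$ messages and $K\ge1$ key values. Each of the $N=MK$ equally likely message–key pairs $j$ has a code word $\mathbf x_j\in\mathcal X^n$, with support $S_j$ and decoding set $\mathcal D_j$. Decoding sets with the same key are disjoint, so $\sum_jP_{\mathbf 0}(\mathcal D_j)\le K$. The Dx knows the code book but not the key. A code must have average error probability at most $\epsilon$ and must be *$\delta$-covert*, meaning

$$
d_{\rm TV}\Big(\frac1N\sum_jQ_{\mathbf x_j},\,Q_{\mathbf 0}\Big)\le\delta. \tag{1}
$$

Equivalently, transmission raises the alarm probability of any randomised test by at most $\delta$.

Given $(\epsilon,\delta,K)$, let $n_{\min}$ be the least block length of a code. The *peak rate* $R^*$ is the supremum of $(\log M)/n$ over all codes of all lengths. Logarithms are natural. Asymptotic statements refer to any sequence of parameters with

$$
\ell\triangleq\log\frac1\delta\to\infty,\quad \epsilon\to0,\quad \frac{\log(1/\epsilon)}{\ell}\to a\in[0,\infty),\quad \frac{\log K}{\ell}\to b\in[0,2). \tag{2}
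$$

Expectations under silence and under $\mathbf x_j$ are written $\mathbb E_0$ and $\mathbb E_j$, and $\Phi$ is the standard normal distribution function. The positive constants $c,C$ may change between appearances. They depend only on the channels, and in asymptotic arguments also on the fixed parameters.

## III. Detection Error Probability

The first lemma shows that an LPD transmission must be spread thinly over the block.

**Lemma 1.** *Let $\mathbf X$ be a random input whose output law at the Dx is within variational distance $\delta$ of $Q_{\mathbf 0}$. Let $S$ be a subset of its support, determined by $\mathbf X$, with $|S|\le w$. Then $p_i=\Pr\{i\in S\}$ satisfies*

$$
\|p\|_2^2\le Cw\delta^2,\qquad \mathbb E|S|\le C\delta\max\{w,\sqrt n\}. \tag{3}
$$

*Proof.* Assume $p\neq0$. Take $t\in[0,\infty)^n$ such that $\|t\|_2\le1$ and $t(S)\triangleq\sum_{i\in S}t_i\le\mu/5$ always. The Dx draws independent signs $\xi_i$ with conditional means $h(Z_i)$ and raises an alarm with probability $\Phi(\sum_it_i\xi_i)$.

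Given $\mathbf X$, the signs are independent with non-negative means, and these means are at least $\mu$ on $S$. Setting the means outside $S$ to zero can only lower the alarm probability. The sum $T=\sum_{i\notin S}t_i\xi_i$ then has the same law as under silence, and Jensen's inequality gives $\mathbb E\Phi'(T)\ge(2\pi e)^{-1/2}>1/5$. Expanding about $T$ under both hypotheses, with $|\Phi''|\le1/4$, yields

$$
\delta\ge\mathbb E\Big[\frac\mu5t(S)-\frac14t(S)^2\Big]\ge\frac\mu{10}\sum_it_ip_i .
$$

The choices $t=\mu p/(5\sqrt w\|p\|_2)$ and $t_i=\mu/(5\max\{w,\sqrt n\})$ give (3). ∎

In a $\delta$-covert code book with weights at most $w$, the number of ordered pairs of intersecting supports is at most $N^2\|p\|_2^2\le Cw\delta^2N^2$. This is quadratic in $\delta$, which is what allows the next lemma to control the dependence between code words.

**Lemma 2.** *Consider a $\delta$-covert code book with weights at most $w$. Let $J$ index $fN$ code words with non-empty supports. For $j\in J$, let $A_j$ be an event determined by the Dx's outputs on $S_j$, with $Q_{\mathbf 0}(A_j)=q$ and $Q_{\mathbf x_j}(A_j)=\theta$. Then*

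$$
f\theta\le C\delta\big(1+\sqrt{wNq}\big). \tag{4}
$$

*Proof.* Let $T$ be the largest size of a family of indices $j\in J$ whose supports are pairwise disjoint and whose events $A_j$ all occur. Define $T_S$ in the same way, using only supports disjoint from $S$.

The variable $T_{\{i\}}$ does not depend on $Z_i$. Moreover $T-T_{\{i\}}\in\{0,1\}$, and this difference vanishes unless $i$ is covered by a fixed largest family. The Efron–Stein inequality [14, Theorem 3.1] therefore gives

$$
\operatorname{Var}_0T\le\mathbb E_0\sum_i(T-T_{\{i\}})^2\le w\,\mathbb E_0T\le wNq .
$$

Put $\sigma=1+2\sqrt{wNq}$. Under silence, $|T-\mathbb E_0T|\le\sigma-1$ with probability at least $3/4$. Let $\phi$ rise linearly from $0$ to $1$ on $[\mathbb E_0T-\sigma,\mathbb E_0T+\sigma]$ and be constant on either side. The Dx raises an alarm with probability $\phi(T)$.

For any code word $j$, let $d_j$ count the code words whose supports meet $S_j$. Then $\mathbb E_0[T-T_{S_j}]\le qd_j$. Hence

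$$
\mathbb E_0\phi(T_{S_j})\ge\mathbb E_0\phi(T)-\frac{qd_j}{2\sigma},\qquad
\mathbb E_0[\phi(T_{S_j}+1)-\phi(T_{S_j})]\ge\frac{3/4-qd_j}{2\sigma}.
$$

Sending $\mathbf x_j$ does not change the law of $T_{S_j}$, and $T\ge T_{S_j}$ always. If $j\in J$, then $A_j$ is independent of $T_{S_j}$ and implies $T\ge T_{S_j}+1$. Consequently

$$
2\sigma\,[\mathbb E_j\phi(T)-\mathbb E_0\phi(T)]\ge\tfrac34\theta\,\mathbf 1\{j\in J\}-2qd_j .
$$

Average over $j$ and use $\sum_jd_j\le Cw\delta^2N^2$. With $t=\delta\sqrt{wNq}$, this gives $f\theta\le C(\delta+t+t^2)$. That proves (4) if $t\le1$. If $t>1$, (4) follows from $f\theta\le1$. ∎

Counting all the events that occur would not suffice, because clusters of similar code words can make the variance of that count very large. Restricting the count to disjoint supports removes this difficulty.

## IV. The LPD Peak Rate

Lemma 1 already leads to a non-asymptotic converse.

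**Theorem 1.** *Under (A1) and (A2), there is a constant $C$ such that every code with $\epsilon\le1/10$ and $\delta\le1/C$ satisfies*

$$
\log M+\Big[\log\frac1{K\delta^2}\Big]^+\le C\delta\sqrt n . \tag{5}
$$

*This holds even if the encoder has unlimited private randomness.*

*Proof.* See Appendix A. ∎

In regime (2), it follows that $n_{\min}\ge c\ell^2/\delta^2$ and $R^*\le C\delta^2/\ell$.

The restriction $b<2$ is necessary for these conclusions. Fix $\epsilon$ and a two-message code with that error probability. As in [15], send it in one of $K$ disjoint slots selected by the key. This divides its chi-squared distance from silence by $K$. Thus $K=O(\delta^{-2})$ ensures (1), at a rate of order $\delta^2$. Letting $\epsilon\to0$ slowly gives $b=2$ and a rate much larger than $\delta^2/\ell$.

The exact constants require a sparse form of Gallager's function. For a non-negative vector $u=(u_x)_{x\ne0}$ and $\rho>-1$, define

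$$
\mathcal E(\rho,u,P)=-(1+\rho)\sum_{x\ne0}u_x\log\sum_yP_x(y)^{\frac1{1+\rho}}P_0(y)^{\frac\rho{1+\rho}} . \tag{6}
$$

Its derivative at $\rho=0$ is $I(u,P)\triangleq\sum_xu_xD(P_x\|P_0)$, and Jensen's inequality gives $\mathcal E(\rho,u,P)\le\rho I(u,P)$. Put

$$
E_{\rm Rx}(u,r)=\max_{0\le\rho\le1}\,[\mathcal E(\rho,u,P)-\rho r], \tag{7}
$$

$$
E_{\rm Dx}(u,r)=\max_{-1/2\le\rho\le0}\,[\mathcal E(\rho,u,Q)-\rho r], \tag{8}
$$

and

$$
\mathcal F(r)=\{u\ge0:\ I(u,P)\ge r,\ \ E_{\rm Rx}(u,r)\ge a,\ \ E_{\rm Dx}(u,r+b)\ge1\}. \tag{9}
$$

Here $\ell u$ represents a composition and $\ell r$ a message size. Finally, let

$$
\Psi(r)=\min_{u\in\operatorname{conv}\mathcal F(r)}\chi^2(u),\qquad
\chi^2(u)=\sum_z\frac{\big(\sum_xu_x[Q_x(z)-Q_0(z)]\big)^2}{Q_0(z)}, \tag{10}
$$

with $\Psi(r)=\infty$ if $\mathcal F(r)$ is empty. The convex hull accounts for code books that mix compositions. The last condition in (9) implies $I(u,Q)\le r+b-2$. Hence $\mathcal F(r)$ is compact, and it is empty for $r<2-b$.

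Lemma 2 will show that the condition on $E_{\rm Dx}$ is necessary. The next lemma does the same for $E_{\rm Rx}$.

**Lemma 3.** *Take a code book and a set $J$ as in Lemma 2. For $j\in J$, let $A_j$ be an event determined by the Rx's outputs on $S_j$, with $P_{\mathbf 0}(A_j)=q>0$ and $\Lambda_{\mathbf x_j}=\theta/q$ on $A_j$. For any decoder,*

$$
\frac1N\sum_{j\in J}P_{\mathbf x_j}(\mathcal D_j^c)\ge\theta\,\frac{Mq}{2+Mq}\,\big(f^2-CKw\delta^2\big). \tag{11}
$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Assume (A1), (A2) and (2), and fix $r\ge0$. A sequence of codes with deterministic encoders and $(\log M)/\ell\to r$ exists if and only if $\mathcal F(r)\neq\emptyset$. Every such sequence satisfies*

$$
n\ge(1-o(1))\,\frac{\Psi(r)}{2\pi}\,\frac{\ell^2}{\delta^2}, \tag{12}
$$

*and some sequence attains this bound.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *In the setting of Theorem 2, suppose $D(P_x\|P_0)>D(Q_x\|Q_0)$ for some $x$. Then*

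$$
R^*\sim\frac{2\pi\delta^2}{\ell}\max_r\frac r{\Psi(r)},\qquad
n_{\min}\sim\frac{\ell^2}{2\pi\delta^2}\min_r\Psi(r), \tag{13}
$$

*and both constants are finite and positive. For codes whose rate is asymptotic to $R^*$, every limit point of $(\log M)/\ell$ maximises $r/\Psi(r)$. If no such $x$ exists, then $R^*=o(\delta^2/\ell)$.*

*Proof.* Any $u\in\mathcal F(r)$ has $I(u,P)\ge r>I(u,Q)$, so such an $x$ is needed for $\mathcal F(r)$ to be non-empty. Given such an $x$, choose $r_1$ strictly between the two divergences. Let $u$ have mass $t$ at $x$ and none elsewhere, and let $r=tr_1$. Both exponents in (9) grow at least linearly in $t$, so $u\in\mathcal F(r)$ for large $t$.

The graph of $\mathcal F$ is closed and locally bounded, so $\Psi$ is lower semicontinuous. Cauchy–Schwarz with the function $h$ gives $\chi^2(u)\ge\mu^2(\sum_xu_x)^2$, whence $\Psi(r)\ge cr^2$. Both extrema are therefore attained, finite and positive.

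If $(\log M)/\ell\to\infty$ along a subsequence, Theorem 1 shows that $n\delta^2/\ell^2\to\infty$ and that the rate is $o(\delta^2/\ell)$. Subsequences with a finite limit are covered by Theorem 2. ∎

The contrast with [8] is greatest when $a=0$. A secret code book then permits a block length of order $\delta^{-2}\log^2(1/\epsilon)$. With a public one, every code is longer than this by an unbounded factor.

## V. LPD Communication Examples

This section evaluates the peak for the two channels considered in [8]. Encoders are deterministic throughout.

### A. Binary Symmetric Channel

Let $d_1(p)=(1-2p)\log\frac{1-p}p$ and, for $\alpha>1$, let

$$
d_\alpha(p)=\frac1{\alpha-1}\log\big[p^\alpha(1-p)^{1-\alpha}+(1-p)^\alpha p^{1-\alpha}\big].
$$

**Theorem 3.** *Let the channels be BSCs with crossover probabilities $0<\epsilon_{\rm Rx}<\epsilon_{\rm Dx}<1/2$, and let (2) hold with $a=0$. Define*

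$$
u^*=\min_{1<\alpha\le2}\frac{\frac\alpha{\alpha-1}-b}{[d_1(\epsilon_{\rm Rx})-d_\alpha(\epsilon_{\rm Dx})]^+}. \tag{14}
$$

*Then every code has $\log M\ge(u^*d_1(\epsilon_{\rm Rx})-o(1))\ell$, and*

$$
n_{\min}\sim\frac{(1-2\epsilon_{\rm Dx})^2}{\epsilon_{\rm Dx}(1-\epsilon_{\rm Dx})}\,\frac{(u^*\ell)^2}{2\pi\delta^2},\qquad
R^*\sim\frac{u^*d_1(\epsilon_{\rm Rx})\,\ell}{n_{\min}} .
$$

*Proof.* With $\alpha=1/(1+\rho)$, the conditions in (9) become $u\,d_1(\epsilon_{\rm Rx})\ge r$ and

$$
r+b-u\,d_\alpha(\epsilon_{\rm Dx})\ge\frac{\alpha}{\alpha-1}\quad\text{for some }\alpha\in(1,2].
$$

If $\mathcal F(r)$ is non-empty, its least element is therefore $r/d_1(\epsilon_{\rm Rx})$. It is non-empty exactly when this number is at least $u^*$. Now apply Theorem 2 and Corollary 1 with $\chi^2(u)=u^2(1-2\epsilon_{\rm Dx})^2/[\epsilon_{\rm Dx}(1-\epsilon_{\rm Dx})]$. ∎

To first order, the shortest code is here also the fastest. The bound in [8] climbs gradually to its peak. With a public code book and $a=0$, the optimal rate jumps from zero to its peak and then decays.

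### B. AWGN Channel

Let the inputs be real and unconstrained, and let the noise variances have ratio $\gamma=\sigma_{\rm Rx}^2/\sigma_{\rm Dx}^2<1$. For $x,y\ge0$ define

$$
G(x,y)=\inf_{0<s\le1/2}\Big[\frac x{1-s}+\frac ys\Big]=
\begin{cases}(\sqrt x+\sqrt y)^2,&y\le x,\\ 2(x+y),&y\ge x.\end{cases} \tag{15}
$$

**Theorem 4.** *Assume $\gamma<1$ and (2). The equation $r+b=G(\gamma G(r,a),1)$ has a unique positive root $r_0$. A sequence of codes with $(\log M)/\ell\to r<\infty$ exists if and only if $r\ge r_0$. The least block length of such codes is asymptotic to*

$$
n(r)=\frac{\gamma^2G(r,a)^2}{\pi}\,\frac{\ell^2}{\delta^2}. \tag{16}
$$

*Moreover $n_{\min}\sim n(r_0)$ and $R^*\sim r^*\ell/n(r^*)$. The peak is attained only at $r^*=\max\{a,r_0\}$.*

*Proof.* See Appendix D. ∎

The message size $\log_2(1/\epsilon)$ bits of [8] corresponds to $r=a$. It is optimal exactly when $a+b\ge G(4\gamma a,1)$. In that case

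$$
R^*\sim\frac{\pi\delta^2}{16\gamma^2\log(1/\epsilon)},
$$

which is asymptotically $\pi/2$ times the bound of [8]. Since $G(x,1)\ge x+2$, this case requires $\gamma<1/4$.

At the other extreme, $a=b=0$, Theorem 4 gives

$$
R^*\sim\frac{\pi\delta^2}{\gamma^2r_0\log(1/\delta)},\qquad
r_0=\begin{cases}2/(1-2\gamma),&\gamma\le1/4,\\ (1-\sqrt\gamma)^{-2},&1/4\le\gamma<1.\end{cases} \tag{17}
$$

For example, if the Dx has twice the noise power of the Rx, then both the smallest possible message and the fastest message have asymptotically about $11.7\log_2(1/\delta)$ bits.

## VI. Conclusion

This paper determined the peak rate and the minimum block length of LPD communication with a public code book, for deterministic encoders in regime (2). The answer involves Gallager's function on $[0,1]$ for the Rx and on $[-1/2,0]$ for the Dx. On discrete channels, the converse rests on the rarity of overlaps between code words and on a detector that counts disjoint matches. Under the hypothesis of Corollary 1, Theorem 1 shows that private randomness cannot improve the orders of magnitude. The exact constants with private randomness, and those for $b\ge2$, are not determined here.

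## Appendix A: Proof of Theorem 1

Let $\mathbf X$ be the transmitted word and $S$ its support. Let $w$ be the least integer with $\Pr\{|S|\le w\}\ge3/4$, and let $B\ge1$ bound all the ratios $P_x/P_0$. Put $L_j=\mathbb E[\Lambda_{\mathbf X}\mathbf 1\{|S|\le w\}\mid j]$, where the average is over the encoder's randomness. The probability that $|S|\le w$ and decoding is correct is

$$
\Pi=\frac1N\sum_j\mathbb E_0[L_j\mathbf 1_{\mathcal D_j}]\ge\frac34-\epsilon\ge0.65 .
$$

Since $L_j\le B^w$, one has $\Pi\le B^w/M$. Hence $w\ge1$ and $\log M\le Cw$.

Next put $p^{(j)}_i=\Pr\{i\in S,\ |S|\le w\mid j\}$ and $p=N^{-1}\sum_jp^{(j)}$. Under silence, the likelihood ratios of two words of weight at most $w$ have covariance at most $B^w$. The covariance is zero if their supports are disjoint. Therefore

$$
\sum_j\operatorname{Var}_0L_j\le B^w\sum_j\|p^{(j)}\|_2^2\le B^wN^2\|p\|_2^2 .
$$

Using $\mathbb E_0L_j\le1$, Cauchy–Schwarz and Lemma 1,

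$$
\Pi\le\frac1M+\sqrt{KB^w}\,\|p\|_2\le\frac12+C\sqrt{wB^wK\delta^2}.
$$

Thus $\log(1/(K\delta^2))\le Cw$.

Finally, $\Pr\{|S|\ge w\}>1/4$. Lemma 1, applied to the first $\min\{w,|S|\}$ elements of $S$, gives $w/4\le C\delta\max\{w,\sqrt n\}$. For small $\delta$ this forces $w\le C\delta\sqrt n$, which proves (5). ∎

## Appendix B: Proof of Lemma 3

Let $J_s$ be the part of $J$ with key $s$. Put $T=\sum_{j\in J_s}\mathbf 1_{A_j}$ and $e_s=\mathbb E_0[T-1]^+$. Each output lies in at most one $\mathcal D_j$ with $j\in J_s$. Hence

$$
\sum_{j\in J_s}P_{\mathbf x_j}(\mathcal D_j^c)\ge\frac\theta q\sum_{j\in J_s}P_{\mathbf 0}(A_j\cap\mathcal D_j^c)\ge\frac\theta q\,e_s .
$$

Let $d_j$ count the members of $J_s$ whose supports meet $S_j$, including $j$ itself. The union of the remaining $|J_s|-d_j$ events is independent of $A_j$. Its probability under silence is at least $(|J_s|-d_j)q-e_s$, because $\mathbf 1\{k\ge1\}=k-[k-1]^+$ for integers $k\ge0$. Therefore

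$$
2e_s\ge\mathbb E_0[T\mathbf 1\{T\ge2\}]\ge\sum_{j\in J_s}q\big[(|J_s|-d_j)q-e_s\big],
$$

and so $(2+Mq)e_s\ge q^2\big(|J_s|^2-\sum_{j\in J_s}d_j\big)$. Sum over $s$, using $\sum_s|J_s|^2\ge f^2N^2/K$ and $\sum_jd_j\le Cw\delta^2N^2$. This gives (11). ∎

## Appendix C: Proof of Theorem 2

### 1) Converse

*Removing heavy words.* Since $\log N=O(\ell)$, one can choose $w=\Theta(\ell)$ with $Ne^{-\mu^2w/8}\le\delta^2$. Call a code word *heavy* if its weight exceeds $w$, and *light* otherwise. Let $g$ be the fraction of heavy words, and let $H$ be the event that $\sum_{i\in S_j}h(Z_i)\ge\mu|S_j|/2$ for some heavy $j$.

By Hoeffding's inequality, $Q_{\mathbf 0}(H)\le\delta^2$, while $Q_{\mathbf x_j}(H)\ge1-\delta^2$ for every heavy $j$. For any event $A$, applying (1) to $A\cup H$ gives

$$
\frac1N\sum_{j\ \rm light}[Q_{\mathbf x_j}(A)-Q_{\mathbf 0}(A)]+g\,[1-Q_{\mathbf 0}(A)]\le\delta+2\delta^2\triangleq\delta' .
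$$

Thus $g\le\delta'$, and replacing the heavy words by $\mathbf 0$ produces a $\delta'$-covert code book. Lemmas 1–3 will be applied to this code book with the original decoder. The originally light words still contribute at most $\epsilon$ to the error probability.

*The first condition in (9).* At most a fraction $\epsilon+1/M$ of the original words equal $\mathbf 0$. So at least a third of the words are eventually light and non-zero. Each non-zero $p_i$ in Lemma 1 is at least $1/N$, which gives $1/(3N)\le\|p\|_2^2\le Cw\delta^2$. Hence $r\ge2-b>0$.

Fix $\eta>0$. For a light word whose composition satisfies $I(\nu,P)\le(r-2\eta)\ell$, Chebyshev's inequality gives

$$
P_{\mathbf x_j}(\mathcal D_j)\le P_{\mathbf x_j}\{\Lambda_{\mathbf x_j}>e^{(r-\eta)\ell}\}+e^{(r-\eta)\ell}P_{\mathbf 0}(\mathcal D_j)\le\frac C\ell+e^{(r-\eta)\ell}P_{\mathbf 0}(\mathcal D_j).
$$

The right side sums to $o(N)$. Since $\epsilon\to0$, such words form a vanishing fraction of the code book. For small $\eta$ they include the zero words.

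*The other two conditions.* For $\rho>-1$, Gibbs' variational formula gives

$$
\mathcal E(\rho,u,P)=\min_V\sum_xu_x[D(V_x\|P_x)+\rho D(V_x\|P_0)],
$$

where $V_x\ll P_x$. The objective is convex in $V$ and affine in $\rho$. By the minimax theorem,

$$
E_{\rm Rx}(u,r)=\min_V\Big\{\sum_xu_xD(V_x\|P_x)+\Big[\sum_xu_xD(V_x\|P_0)-r\Big]^+\Big\}, \tag{18}
$$

$$
E_{\rm Dx}(u,r)=\min_V\Big\{\sum_xu_xD(V_x\|Q_x)+\frac12\Big[r-\sum_xu_xD(V_x\|Q_0)\Big]^+\Big\}. \tag{19}
$$

Call a non-zero light composition *popular* if at least a fraction $\ell^{-|\mathcal X|}$ of the code words have it. There are $O(\ell^{|\mathcal X|-1})$ light compositions, so the popular ones account for a fraction $1-o(1)$ of the words.

Suppose popular compositions satisfy $\nu/\ell\to u$ along a subsequence. Let $J$ index the words of composition $\nu$, and fix $V$ with $V_x\ll Q_x$. For each $x$ with $\nu_x>0$, choose a type of length $\nu_x$ nearest to $V_x$ among those dominated by $V_x$. Let $A_j$ be the event that, for each such $x$, the Dx's outputs at the positions where $\mathbf x_j$ equals $x$ have this type. The method of types gives

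$$
\theta=e^{-\ell\sum_xu_xD(V_x\|Q_x)+o(\ell)},\qquad q=e^{-\ell\sum_xu_xD(V_x\|Q_0)+o(\ell)} .
$$

Since $f=e^{-o(\ell)}$ and $V$ is arbitrary, Lemma 2 and (19) yield $E_{\rm Dx}(u,r+b)\ge1$.

On the corresponding events at the Rx, the likelihood ratio is constant. Also $Kw\delta^2=o(f^2)$, because $b<2$. Lemma 3 and (18) therefore yield $E_{\rm Rx}(u,r)\ge a$.

The normalised light compositions lie in a fixed compact set. It follows that every open set containing $\mathcal F(r)$ contains $\nu/\ell$ for a fraction $1-o(1)$ of the words. In particular $\mathcal F(r)\ne\emptyset$. Moreover, every limit point $\bar u$ of the mean of $\nu/\ell$ over the modified code book lies in $\operatorname{conv}\mathcal F(r)$.

*The block length.* Pass to a subsequence on which this mean tends to $\bar u$, and put

$$
v(z)=\chi^2(\bar u)^{-1/2}\sum_x\bar u_x\Big(\frac{Q_x(z)}{Q_0(z)}-1\Big).
$$

Under $Q_0$, $v$ has mean zero and variance one. Also $\sum_x\bar u_x\mathbb E_{Q_x}v=\sqrt{\chi^2(\bar u)}$.

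Let the Dx raise an alarm with probability $\phi(n^{-1/2}\sum_iv(Z_i))$, where $\phi(t)=\Phi(t/\eta)$. Theorem 1 gives $w=o(\sqrt n)$. For each $j$, expand $\phi$ about the sum over positions outside $S_j$. The remainder is $O(w^2/n)=o(\ell/\sqrt n)$. By the central limit theorem, the mean of $\phi'$ at that sum tends to $[2\pi(1+\eta^2)]^{-1/2}$, uniformly in $j$. Averaging over $j$,

$$
\delta'\ge(1-o(1))\,\frac\ell{\sqrt n}\sqrt{\frac{\chi^2(\bar u)}{2\pi(1+\eta^2)}} .
$$

Letting $\eta\to0$ proves (12).

### 2) Achievability

Write a minimiser in (10) as a finite mixture $\sum_k\lambda_ku^k$ of points of $\mathcal F(r)$. Fix $\eta>0$ and put

$$
\tilde u^k=(1+\eta)u^k,\qquad\tilde r=(1+\eta)r-\eta(2-b)/2 .
$$

Then

$$
E_{\rm Rx}(\tilde u^k,\tilde r)>a,\qquad E_{\rm Dx}(\tilde u^k,\tilde r+b)\ge1+\eta(2-b)/4>1 . \tag{20}
$$

The first inequality follows from homogeneity if $a>0$, and from $I(\tilde u^k,P)>\tilde r$ if $a=0$. The second follows from homogeneity and $|\rho|\le1/2$.

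Take

$$
M=\lceil e^{\tilde r\ell}\rceil,\qquad n=\Big\lceil\frac{(1+\eta)^4\Psi(r)\ell^2}{2\pi\delta^2}\Big\rceil .
$$

Generate the $N$ code words independently. For each, choose the class $k$ with probability $\lambda_k$, and then a uniform word of composition $\nu^k=\lceil\ell\tilde u^k\rceil$. All weights are at most some $w=O(\ell)$.

*Decoding.* Define $U_{\mathbf x}(\mathbf y)=P_{\mathbf 0}\{\mathbf y':\Lambda_{\mathbf x}(\mathbf y')\ge\Lambda_{\mathbf x}(\mathbf y)\}$. Among the words belonging to the key, the Rx selects one with the least $U$.

Except with probability $Ce^{-cn/\ell^2}=o(\epsilon)$, each letter $y$ occurs at most $(1+1/\ell)nP_0(y)$ times in the received word. Condition on such a word. The positions of a competing code word sample its letters without replacement. Any given pattern of letters then has probability at most

$$
\Big[\frac{(1+1/\ell)n}{n-w}\Big]^w\le C
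$$

times its probability under independent sampling from $P_0$. So a competitor of any class has $U\le t$ with probability at most $Ct$.

For the transmitted word, Markov's inequality gives $U\le\Lambda^{-1/(1+\rho)}\,\mathbb E_0\Lambda^{1/(1+\rho)}$. If its class is $k$, then for each $\rho\in[0,1]$ the mean error probability is at most

$$
o(\epsilon)+\mathbb E\min\{1,CMU\}\le o(\epsilon)+CM^\rho\,\mathbb EU^\rho\le o(\epsilon)+CM^\rho e^{-\mathcal E(\rho,\nu^k,P)} .
$$

By (20), the best $\rho$ for each class makes this $o(\epsilon)$.

*Distance from the ensemble average.* For independent centred variables and $1\le\alpha\le2$, the von Bahr–Esseen inequality [16] states that $\mathbb E|\sum_j\xi_j|^\alpha\le2\sum_j\mathbb E|\xi_j|^\alpha$. For i.i.d. $L_j\ge0$ and $-1/2\le\rho\le0$, it gives

$$
\mathbb E\Big|\frac1N\sum_jL_j-\mathbb EL_1\Big|\le4N^\rho\big(\mathbb EL_1^{1/(1+\rho)}\big)^{1+\rho}. \tag{21}
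$$

Fix $\mathbf z$ and $k$. Let $L_j=Q_{\mathbf x_j}(\mathbf z)/Q_{\mathbf 0}(\mathbf z)$ if word $j$ has class $k$, and $L_j=0$ otherwise. Average (21) over $Q_{\mathbf 0}$ and apply Jensen's inequality. The result is at most $4N^\rho e^{-\mathcal E(\rho,\nu^k,Q)}$, which is $o(\delta)$ for the best $\rho$, by (20). Summing over $k$, the expected variational distance between the code's output law and the ensemble average $\bar Q$ is $o(\delta)$.

*Distance of the ensemble average from silence.* With $g_x=Q_x/Q_0-1$,

$$
\frac{\bar Q(\mathbf z)}{Q_{\mathbf 0}(\mathbf z)}-1=\sum_{\emptyset\ne A\subseteq\{1,\dots,n\}}\mathbb E\prod_{i\in A}g_{X_i}(z_i).
$$

The terms are orthogonal under $Q_{\mathbf 0}$, and each is bounded by $(Cw/n)^{|A|}$. Those with $|A|\ge2$ therefore have total $L^2$ norm $O(w^2/n)=O(\delta^2)$.

The other terms form a centred i.i.d. sum with variance $(1+o(1))(1+\eta)^2\Psi(r)\ell^2/n$. By the central limit theorem and uniform integrability, its mean absolute value is asymptotic to $\sqrt{2/\pi}$ times its standard deviation. Hence $d_{\rm TV}(\bar Q,Q_{\mathbf 0})\sim\delta/(1+\eta)$.

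By Markov's inequality, for all large $\ell$ some code book meets both constraints. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

## Appendix D: Proof of Theorem 4

The function $G(\cdot,y)$ is concave and increasing. So $r+b-G(\gamma G(r,a),1)$ is convex in $r$. It is negative at $0$ and asymptotic to $(1-\gamma)r$. It therefore has one root $r_0$, and is non-negative exactly for $r\ge r_0$.

### 1) Achievability

Replace (6) by $\rho u/(1+\rho)$ for the Rx and by $\gamma\rho u/(1+\rho)$ for the Dx. By (15), the conditions in (9) become $u\ge G(r,a)$ and $r+b\ge G(\gamma u,1)$. For $r\ge r_0$ they hold at $u=G(r,a)$.

Define $\tilde u$, $\tilde r$ and $M$ as in Appendix C, so that (20) holds. Take $n=\lceil(1+\eta)^4n(r)\rceil$, and draw all code symbols independently from $\mathcal N(0,\tau)$, where $\tau=2\sigma_{\rm Rx}^2\tilde u\ell/n$. For noise variance $\sigma^2$ and $\rho>-1$, Gaussian integration gives

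$$
-\log\int\big(\mathbb E\,p(\mathbf y|\mathbf X)^{\frac1{1+\rho}}\big)^{1+\rho}d\mathbf y
=\frac{n\rho}2\log\Big(1+\frac\tau{(1+\rho)\sigma^2}\Big)
=\frac{\sigma_{\rm Rx}^2}{\sigma^2}\,\frac{\rho\tilde u\ell}{1+\rho}+o(1).
$$

Gallager's random coding bound [9] now gives mean error probability $o(\epsilon)$. Integrating (21) with $L_j=Q_{\mathbf x_j}(\mathbf z)$ gives mean distance $o(\delta)$ from the ensemble average $\bar Q$.

The score of a white Gaussian vector with respect to its log-variance has the law of $(\chi_n^2-n)/2$. Hence

$$
d_{\rm TV}(\bar Q,Q_{\mathbf 0})\le\frac14\mathbb E|\chi_n^2-n|\,\log\Big(1+\frac\tau{\sigma_{\rm Dx}^2}\Big)\sim\frac{\gamma\tilde u\ell}{\sqrt{\pi n}}\sim\frac\delta{1+\eta}.
$$

The argument ends as in Appendix C.

### 2) Converse

Normalise $\sigma_{\rm Dx}=1$. Suppose that $fN$ code words have energy $\|\mathbf x_j\|^2\ge v$, where $f$ and $v$ are bounded away from zero. Two lower bounds on $\delta$ follow.

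*A substitute for Lemma 2.* By the symmetry $\mathbf Z\mapsto-\mathbf Z$ and convexity,

$$
2\delta N\ge\mathbb E_0\Big|\sum_j(L_j-1)\Big|,\qquad L_j=e^{-\|\mathbf x_j\|^2/2}\cosh\langle\mathbf x_j,\mathbf Z\rangle .
$$

Put $L'=\sum_{i\ne j}L_i$. The expectation equals

$$
2\,\mathbb E_0[N-L_j-L']^+=2\int\Pr\{L_j\le s,\ L'\le N-s\}\,ds .
$$

The first event is a symmetric slab and the second is a symmetric convex set. By the Khatri–Šidák inequality [17], [18], the centred Gaussian measure of their intersection is at least the product of their measures. Rotating $\mathbf x_j$ into a new orthogonal coordinate therefore cannot increase the expectation. (This passage from positive dependence to convex order is classical; see [19].) Repeating the step makes all the $L_j$ independent.

For a Brownian motion $B$, the process $e^{-t/2}\cosh B_t$ is a martingale. Conditional Jensen thus allows the selected $fN$ energies to be lowered to $v$, and the others to zero.

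Let $q$ be the probability that one of the remaining $L_j-1$ exceeds a level $t>0$, and let $T$ count those that do. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum\xi_j|\ge c\,\mathbb E(\sum\xi_j^2)^{1/2}$ for independent centred $\xi_j$. It gives $2\delta N\ge ct\,\mathbb E\sqrt T$. By Hölder's inequality, $\mathbb E\sqrt T\ge(\mathbb ET)^{3/2}(\mathbb ET^2)^{-1/2}$. Since $T$ is binomial,

$$
\delta\ge\frac{c\,f\,tq}{\sqrt{1+Nq}} . \tag{22}
$$

*The energy detector.* A word of energy $v$ raises the probability of $\|\mathbf Z\|^2>n$ by an amount $g_n(v)>0$ that increases with $v$. So $\delta\ge fg_n(v)$, which forces $n\to\infty$.

Under that word, $\|\mathbf Z\|^2$ is chi-squared with $n+2k$ degrees of freedom, where $k$ is Poisson with mean $v/2$. Passing from $k$ to $k+1$ raises the tail probability by

$$
\frac{e^{-n/2}(n/2)^{n/2+k}}{\Gamma(n/2+k+1)} .
$$

This decreases in $k$ and is asymptotic to $1/\sqrt{\pi n}$ for $k=o(\sqrt n)$. Hence $g_n(v)\sim v/\sqrt{4\pi n}$ for $v=o(\sqrt n)$. Applying this at $\min\{v,\sqrt{\delta n}\}$ gives

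$$
fv\le(1+o(1))\,\delta\sqrt{4\pi n}. \tag{23}
$$

*The energy required by the Rx.* Choose a constant $v_0>0$ such that any word of energy below $v_0$ has Rx output within variational distance $1/10$ of silence. Such words form at most a fraction $\epsilon+1/M+1/10$ of the code book. Thus (22) applies with $v=v_0$, $f\ge1/3$ and constant $t,q$. It gives $N\ge c\delta^{-2}$, so $r\ge2-b>0$.

The reliability function of the infinite-bandwidth Gaussian channel is classical [20]. For $0<r<u$, any $e^{r\ell+o(\ell)}$ equally likely signals of energy at most $2\sigma_{\rm Rx}^2u\ell$, in any dimension, have average error probability at least $e^{-E\ell-o(\ell)}$. Here $E=u/2-r$ if $r\le u/4$, and $E=(\sqrt u-\sqrt r)^2$ otherwise. Note that $E<a$ when $r<u<G(r,a)$.

Fix $0<u<G(r,a)$. Suppose that, along a subsequence, at least a fixed fraction $f_0>0$ of the words have energy at most $2\gamma u\ell$. Keys with fewer than $f_0M/2$ such words account for at most $f_0N/2$ of them. So some key has at least $f_0M/2$ such words, with average error probability at most $2\epsilon/f_0$.

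If $a=0$, then $u<r$, and this contradicts Fano's inequality. If $a>0$, increase $u$ if necessary so that $r<u<G(r,a)$, and it contradicts the reliability bound. Hence a fraction $1-o(1)$ of the words have energy at least $v=2z\ell$, where $z=\gamma u$.

*Completion.* Substituting this $v$ into (23) and letting $u\uparrow G(r,a)$ gives $n\ge(1-o(1))n(r)$.

In (22), choose the level at which the absolute value of the standardised Gaussian variable equals $\sqrt{2y\ell}$, where $y\ge z$. Then $q=e^{-y\ell+o(\ell)}$ and $t=e^{(2\sqrt{yz}-z)\ell+o(\ell)}$. Therefore

$$
1\le(\sqrt y-\sqrt z)^2+\tfrac12[r+b-y]^+ .
$$

Taking $y$ to be the point of $[z,4z]$ nearest to $r+b$ gives $r+b\ge G(z,1)$. Letting $u\uparrow G(r,a)$ yields $r\ge r_0$.

If $(\log M)/\ell\to\infty$, the same application of Fano's inequality shows that half of the words have energy at least $c\log M$. By (23), $\log M\le C\delta\sqrt n$, so these codes affect neither $n_{\min}$ nor $R^*$. Finally, $G(r,a)$ increases in $r$, while $r/G(r,a)^2$ strictly increases for $r<a$ and strictly decreases for $r>a$. This gives the stated values of $n_{\min}$, $r^*$ and $R^*$. ∎
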